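# A Sharp Error Exponent for Exponential-Family Filters of Brownian Motion on the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection filters for angular path integration store the posterior over heading in an exponential family. We determine how accurate this representation can become as its dimension grows. The model is that of the circular Kalman filter, with a uniform prior: a Brownian heading, observed through noisy increments and through the diffusion limit of von Mises observations. It reduces to a single signal-to-noise ratio $\lambda$, which we hold fixed. At any fixed positive time, every exponential family with $m$ sufficient statistics has mean squared Hellinger error at least

$$\exp\!\big[-(c_\lambda+o(1))\,m^{3/4}\big],\qquad c_\lambda=\tfrac43\big(\pi^2/(6\lambda)\big)^{1/4},$$

as $m\to\infty$, however its parameters are computed. The higher-order circular projection filter of Kutschireiter, Rast and Drugowitsch attains this exponent, including the constant. The obstruction comes from rare bursts of observations that bring a complex zero of the posterior close to the real axis. It can be avoided by leaving the exponential family at the readout. At fixed time, a density rebuilt from the moments of the same filter has error at most $\exp[-(\tfrac14-o(1))\,m\log m]$.

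## I. Introduction

A navigator can end up facing backwards in two ways: by drifting too far to the left, or too far to the right. An exact Bayesian compass keeps both explanations, and where they meet, the logarithm of its posterior has a rounded corner. We show that this corner decides how well a belief about heading can be stored in an exponential family.

Kutschireiter, Rast and Drugowitsch [1] derived a filter for angular path integration whose representation stays fixed over time. Their circular Kalman filter uses the two-dimensional von Mises family. They also wrote down the projection filter for log-densities with $K$ harmonics [1, Example 4], without analyzing its error. This leaves open how much the extra harmonics gain, and whether other sufficient statistics would gain more. The question also concerns linear probabilistic population codes [2], in which neural activity represents the natural parameters of an exponential family.

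Earlier work addresses related questions. Projection filters [3] come with a local residual, and suitable versions are optimal over infinitesimal times within a given family [4]. Without observations, they give the best approximation in the family when the statistics are eigenfunctions of the generator [5]. Nonexistence theorems such as [6] exclude exact finite-dimensional filters for particular models, but give no rate. Approximation rates for a fixed smooth log-density are classical [7], and slow convergence of entropy closures for a fixed density with nearby complex zeros has been observed numerically [8]. On the circle, both Fourier expansions [9], [10] and exponential Fourier densities [11] have a long history. We know of no earlier determination of the best error exponent over all exponential families for this problem.

Our approach draws on two ideas from turbulence. Rare complex singularities can dominate high-frequency averages [12], and saddle-point calculations predict cubic-exponential tails for strong shocks in the randomly forced Burgers equation [13]. We need a rigorous tail estimate for the singularities, with its exact constant. We also need to convert it into a bound that holds for arbitrary sufficient statistics.

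Section II describes the model, which has a uniform prior and a fixed signal-to-noise ratio throughout. Section III finds the probability that the posterior has a zero close to the real axis. Section IV proves the lower bound (Theorem 2) and shows that the filter of [1] attains it, with a factor $(1+T)^5$ at time $T$ (Theorem 3). It then shows that a different readout of that filter beats the bound at each fixed time (Theorem 4).

## II. The circular filtering problem and its projection filters

Let $h(x)=(\cos x,\sin x)$. The heading $\varphi_t$ starts from the uniform distribution, and

$$d\varphi_t=\kappa_\varphi^{-1/2}dW_t,\qquad dU_t=d\varphi_t+\kappa_u^{-1/2}dV_t,\qquad d\tilde Y_t=\kappa_z h(\varphi_t)\,dt+\sqrt{\kappa_z}\,d\tilde B_t,$$

with independent Brownian noises. The first two equations are those of [1]. There, each von Mises observation $Z_t$ adds $\sqrt{2\kappa_z\Delta t}\,h(Z_t)$ to the natural parameters as $\Delta t\to0$. To leading order this vector has mean $\kappa_zh(\varphi_t)\Delta t$ and covariance $\kappa_z\Delta t$ times the identity. We take the corresponding diffusion $\tilde Y$ as the model of direct observations.

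The increments can be removed exactly. Put $\bar U=\kappa_uU/(\kappa_\varphi+\kappa_u)$. Then $X=\varphi-\bar U$ is a Brownian motion independent of $U$, with variance $1/(\kappa_\varphi+\kappa_u)$ per unit time. After rotating $d\tilde Y_t$ by $-\bar U_t$ and rescaling time, $X$ is a standard Brownian motion on the circle, observed through

$$dY_t=\lambda h(X_t)\,dt+\sqrt\lambda\,dB_t,\qquad \lambda=\kappa_z(\kappa_\varphi+\kappa_u). \tag{1}$$

We work with (1) from now on.

By the Zakai equation [14], the posterior is $p_t=\rho_t/\int\rho_t$, where $\rho_t=e^{S_t}$ and

$$dS_t=N(S_t)\,dt+h\cdot dY_t,\qquad N(S)=\tfrac12(S''+S'^2),\qquad S_0=0. \tag{2}$$

Subtracting $h\cdot Y_t$ gives a classical parabolic equation, so $S$ is defined for every continuous path $Y$. We set $Y_t=0$ and $S_t=0$ for $t\le0$. The law of $p_t$ is invariant under rotations of the circle.

An *exponential family with $m$ statistics* is a set of densities of the form

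$$w(x)\exp\big(\theta\cdot\mathbf T(x)-\Psi(\theta)\big),$$

where $w\ge0$ and the $\mathbb R^m$-valued function $\mathbf T$ are arbitrary measurable functions. We measure error by $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, which is at most either Kullback–Leibler divergence between $p$ and $q$.

Let $\mathcal T_K$ be the space of real trigonometric polynomials of degree at most $K$, where $K\ge1$. Let $\Pi_q$ be the orthogonal projection onto $\mathcal T_K$ in $L^2(q)$. The *order-$K$ projection filter* is $q_t\propto e^{P_t}$, where

$$dP_t=\Pi_{q_t}N(P_t)\,dt+h\cdot dY_t,\qquad P_0=0. \tag{3}$$

This is [1, Corollary 2] for the family of [1, Example 4], written in the rotating frame and combined with the conjugate observation update. It has $m=2K$ statistics. For $K=1$ it is the circular Kalman filter in natural parameters. Its solution exists for all time (Appendix D).

The function $\rho_t$ extends to an entire function (Appendix A). Define

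$$\delta_t=\min\big(1,\ \inf\{|\operatorname{Im}z|:\rho_t(z)=0\}\big),\qquad A_t=\operatorname{diam}Y([t-2,t]).$$

We write $\hat S(k)=\frac1{2\pi}\int Se^{-ikx}dx$ and $q(\phi)=\int q\phi$. An unmarked norm is the supremum norm.

**Lemma 1.** *There is an absolute constant $C$ such that, for every continuous observation path, every $\ell>0$ and every $k\neq0$,*

$$\|S_t'\|\le C\big(1+\ell^{-1}+\operatorname{diam}Y([t-\ell,t])\big), \tag{4}$$

$$|\hat S_t(k)|\le C(1+A_t^2)\,e^{-|k|\delta_t}. \tag{5}$$

The proof is in Appendix B.

## III. Complex zeros of the posterior

### A. A variational description

We look for zeros at height of order $1/a$, with $a$ large. On this scale, the recent observations are described by the time-reversed path

$$y_{t,a}(s)=(Y_t-Y_{t-s/a})/a .$$

Fix $\tau>0$. By the Feynman–Kac formula, $\rho_t$ is a constant multiple of

$$R(x)=\mathsf E\exp\Big[a\,\sigma(\gamma_\tau)+a\int_0^\tau h(\gamma_s)\cdot dy(s)\Big],\qquad \gamma_s=x+a^{-1/2}\beta_s, \tag{6}$$

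with $y=y_{t,a}$ and $\sigma=(S_{t-\tau/a}-S_{t-\tau/a}(0))/a$. Here $\mathsf E$ averages over an auxiliary Brownian motion $\beta$.

For $y$ in the Sobolev space $H^1[0,\tau]$ and continuous periodic $\sigma$, define

$$\mathcal A(\gamma)=\sigma(\gamma_\tau)+\int_0^\tau\big(h(\gamma)\cdot\dot y-\tfrac12\dot\gamma^2\big)\,ds .$$

Among real paths starting at $x$, the maximizers of $\mathcal A$ form a nonempty set that is compact in the uniform topology. Each maximizer is $C^1$ and satisfies

$$\ddot\gamma=-h'(\gamma)\cdot\dot y\quad\text{a.e.} \tag{7}$$

Let $\mathcal V(x)$ be the set of their initial velocities.

**Proposition 1.** *Let $R_n$ be given by (6) with data $(a_n,\sigma_n,y_n)$. Suppose that $a_n\to\infty$, that $x_n\to x$, and that $\sigma_n\to\sigma$ and $y_n\to y\in H^1$ uniformly. Then, along a subsequence,*

$$\frac{R_n(x_n+\zeta/a_n)}{R_n(x_n)}\longrightarrow\int e^{\zeta v}\,\nu(dv)$$

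*locally uniformly in $\zeta\in\mathbb C$, for some probability measure $\nu$ on $\mathcal V(x)$.*

The proof is in Appendix C. The limit can vanish at $\zeta=i\eta$ only if $\mathcal V(x)$ has diameter at least $\pi/|\eta|$. We therefore ask how much it costs to separate two initial velocities.

### B. The cost of two competing explanations

**Lemma 2.** *If $v_1,v_2\in\mathcal V(x)$, then*

$$|v_1-v_2|^{3/2}\le3\sqrt\pi\,\|\dot y\|_{L^2}+(2\pi/\tau)^{3/2}.$$

*Proof.* We may assume $v_1-v_2>2\pi/\tau$. Let $r$ be the difference of the corresponding maximizers.

We first use the standard non-crossing argument [15]. Suppose $r(s)\in2\pi\mathbb Z$ for some $s\in(0,\tau)$. Exchanging the tails of the paths, shifted by $\pm r(s)$, preserves the sum of their actions. The new paths are therefore maximizers, and hence $C^1$. Thus $\dot r(s)=0$, and uniqueness for (7) makes $r$ constant, a contradiction.

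It follows that $0<r<2\pi$ on $(0,\tau)$, so there is a first time $s_1$ with $\dot r(s_1)=2\pi/\tau$. By (7), $|\ddot r|\le2\sin(r/2)\,|\dot y|$. The Cauchy–Schwarz inequality gives

$$\tfrac23\big[(v_1-v_2)^{3/2}-(2\pi/\tau)^{3/2}\big]\le\int_0^{s_1}\dot r^{1/2}|\ddot r|\,ds\le\Big(\int_0^{2\pi}4\sin^2\tfrac r2\,dr\Big)^{1/2}\|\dot y\|_{L^2}.$$

The last integral equals $4\pi$. ∎

For long windows, a unit separation thus requires $\|\dot y\|_{L^2}^2\ge1/(9\pi)-o(1)$. The following construction approaches this cost, and its competing explanations meet at only one point of the circle.

**Example 1 (An asymptotically cheapest burst).** Fix $b\in(0,\pi)$ and put

$$n_b=\int_0^b\sin^2u\,du,\qquad G(x)=\frac1{n_b}\int_x^b\sin^2u\,du .$$

The solution of $\dot\psi=\frac12G(\psi)^{2/3}$, $\psi(0)=0$, reaches $b$ at a finite time, which we take as $\tau$. Set $f=G(\psi)^{1/3}\sin\psi/(6n_b)$, which is positive on $(0,\tau)$. Differentiation and a change of variables give

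$$\ddot\psi=-f\sin\psi,\qquad\dot\psi(0)=\tfrac12,\qquad\dot\psi(\tau)=0,\qquad\int_0^\tau f^2ds=\frac1{18n_b}. \tag{8}$$

The last quantity tends to $1/(9\pi)$ as $b\uparrow\pi$. Define the burst $y^*$ by $y^*(0)=0$ and $\dot y^*=(-f,0)$.

**Lemma 3.** *For $y=y^*$ and $\sigma=0$, we have $\mathcal V(0)=\{\pm\frac12\}$ and $\mathcal V(\pi)=\{0\}$. For $0<|x|<\pi$, the set $\mathcal V(x)$ consists of one number $v(x)$, which has the sign of $x$. All these velocities are bounded by $\|f\|_{L^1}$.*

*Proof.* Here $-\mathcal A(\gamma)=\int(\frac12\dot\gamma^2+f\cos\gamma)$. Maximizers satisfy $\ddot\gamma=-f\sin\gamma$ and $\dot\gamma(\tau)=0$, so $\dot\gamma(0)=\int f\sin\gamma$. By symmetry, take $x\in[0,\pi]$. The folding map $\gamma\mapsto\arccos\cos\gamma$ preserves the action and produces a path in $[0,\pi]$.

Among paths in $[0,\pi]$ the maximizer $\bar\gamma$ is unique, by a convexity argument familiar from sublinear elliptic equations (cf. [16]). The function $u\mapsto\cos\sqrt u$ is strictly convex on $[0,\pi^2]$, and $\gamma=\sqrt{(\gamma_1^2+\gamma_2^2)/2}$ satisfies $\dot\gamma^2\le(\dot\gamma_1^2+\dot\gamma_2^2)/2$. Two distinct maximizers would therefore give a better path.

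If $\bar\gamma$ touches $0$ or $\pi$ at a positive time, its velocity vanishes there, so it is constant. For $0<x<\pi$ it therefore stays in $(0,\pi)$. It is then the only path from $x$ that folds to $\bar\gamma$, and $v(x)>0$. For $x=\pi$ the constant path is the only maximizer, because it optimizes both terms.

For $x=0$, convexity and integration by parts give

$$\cos\gamma\ge\cos\psi-\frac{\sin\psi}{2\psi}(\gamma^2-\psi^2),\qquad\int\Big(\dot\gamma^2-f\frac{\sin\psi}\psi\gamma^2\Big)=\int\Big(\dot\gamma-\frac{\dot\psi}\psi\gamma\Big)^2\ge0$$

for every $H^1$ path in $[0,\pi]$ starting at $0$. The boundary terms vanish because $\dot\psi(\tau)=0$ and $\gamma_s^2=o(s)$. Both inequalities are equalities at $\gamma=\psi$. Hence $\bar\gamma=\psi$, and the maximizers are $\pm\psi$. ∎

### C. The probability of a nearby zero

Put $I_\lambda=1/(18\pi\lambda)$.

**Theorem 1.**

*(a) For $0<I<I_\lambda$ there is $C$ such that, for all $a>0$ and $T\ge0$,*

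$$\mathbb P(\delta_t\le\pi/a\text{ for some }t\le T)\le C(1+T)e^{-Ia^3}.$$

*(b) Let $I>I_\lambda$, $0<\epsilon<\frac12$ and $t_0>0$. There are $C$ and $a_0$ such that, for each $a\ge a_0$ and $t\ge t_0$, the following hold together with probability at least $e^{-Ia^3}$:*

$$\|S_t'\|\le Ca,\qquad|a\delta_t-\pi|\le\epsilon\pi,\qquad\tfrac12e^{-|k|\delta_t}\le|k\hat S_t(k)|\le2e^{-|k|\delta_t}\ \text{ for all }|k|\ge a^2. \tag{9}$$

*Proof.* On a fixed interval, $y_{t,a}$ differs by $O(a^{-2})$ from $\sqrt\lambda\,a^{-3/2}$ times a planar Brownian motion, stopped if the window reaches time zero. Schilder's theorem [17] applies to the unstopped process with speed $a^3$ and rate $\|\dot y\|_{L^2}^2/(2\lambda)$.

*(a)* Choose $E$ with $2\lambda I<E<1/(9\pi)$, and then $\tau$ with $3\sqrt{\pi E}+(2\pi/\tau)^{3/2}<1$. Let $\mathcal K$ be the compact set of paths on $[0,\tau+2]$ with $y(0)=0$ and $\|\dot y\|_{L^2}^2\le E$. We claim that, for some $\epsilon'>0$ and all large $a$,

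$$\operatorname{dist}(y_{t,a},\mathcal K)<\epsilon'\quad\Longrightarrow\quad\delta_{t'}>\pi/a\ \text{ for all }t'\in[t-1/a,t].$$

Suppose not. Compactness then gives observation paths, times $t_n'$ and scales $a_n\to\infty$ such that $y_{t_n',a_n}\to y$ on $[0,\tau+1]$, with $\|\dot y\|_{L^2}^2\le E$, and such that $\rho_{t_n'}(x_n+i\eta_n/a_n)=0$ for some real $x_n$ and $|\eta_n|\le\pi$. By (4) with $\ell=1/a_n$, the functions $\sigma_n$ in (6) are uniformly Lipschitz. We may thus assume that $\sigma_n$, $x_n$ and $\eta_n$ converge.

Proposition 1 gives $\int e^{i\eta v}\nu(dv)=0$ for some $|\eta|\le\pi$. By Lemma 2, $\nu$ is supported in an interval of length less than one. The integrand then lies in an open half-plane whose boundary contains the origin, a contradiction. This proves the claim.

Stopping a path does not increase its distance from $\mathcal K$. By Schilder's theorem, the hypothesis of the claim fails with probability at most $\exp[-(E/(2\lambda)-o(1))a^3]$, uniformly in $t$. A union bound over at most $aT+1$ windows proves (a), after enlarging $C$ to cover small $a$.

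*(b)* In Example 1 choose $b$ with $1/(36\lambda n_b)<I$. For $\epsilon'>0$, consider the event

$$\|y_{t,a}-y^*\|\le\epsilon',\qquad\|S'_{t-\tau/a}\|\le\epsilon'a. \tag{10}$$

By (4) with $\ell=1$, the second condition has probability tending to one, uniformly in $t$. For large $a$, the first follows from the event that the Brownian part of $y_{t,a}$ is within $\epsilon'/2$ of $y^*$. That event is independent of the second condition. By (8) and Schilder's theorem, (10) has probability at least $e^{-Ia^3}$ for large $a$.

It remains to show that (10) implies (9), with $C=1+\|f\|_{L^1}$, when $\epsilon'$ is small and $a$ is large. It suffices to verify (9) eventually along any sequence of paths satisfying (10) with $\epsilon_n'\to0$ and $a=a_n\to\infty$. We drop the time index.

By Proposition 1 and Lemma 3, if $x_n\to x$, every subsequential limit of $\rho(x_n+\zeta/a)/\rho(x_n)$ has the form

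$$L(\zeta)=\begin{cases}e^{v(x)\zeta},&x\ne0\pmod{2\pi},\\ we^{\zeta/2}+(1-w)e^{-\zeta/2},&x=0\pmod{2\pi},\end{cases} \tag{11}$$

where $0\le w\le1$ and $v(\pi)=0$. At $\zeta=0$ and $\zeta=2\pi i$ we have $|L|=1$ and $|L'|\le\|f\|_{L^1}$. Since $x_n$ is arbitrary, eventually

$$|\rho'/\rho|\le Ca\quad\text{on the lines }\operatorname{Im}z=0\text{ and }\operatorname{Im}z=2\pi/a. \tag{12}$$

We next count the zeros between these lines. Eventually $S'(-\pi/2)<0<S'(\pi/2)$, so $S'$ vanishes at some $x_n^*\in(-\pi/2,\pi/2)$. For any choice of such points, $L'(0)=0$ in (11). This forces $x=0$ and $L=\cosh(\zeta/2)$, so $S''(x_n^*)/a^2\to\frac14$. Thus eventually every zero of $S'$ in this interval is an upward crossing, and $x_n^*$ is unique.

By Hurwitz's theorem, $\rho(x_n^*+\zeta/a)$ eventually has exactly one zero in the rectangle $|\operatorname{Re}\zeta|\le1$, $0\le\operatorname{Im}\zeta\le2\pi$. This zero is simple and tends to $i\pi$.

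Conversely, let $x_n+i\eta_n/a$ be any zeros with $|x_n|\le\pi$ and $0\le\eta_n\le2\pi$. Each limit (11) centered at $x_n$ has a purely imaginary zero, so again $x=0$ and $L=\cosh(\zeta/2)$. Since $L'$ changes sign at $0$, uniqueness of $x_n^*$ gives $a(x_n-x_n^*)\to0$. Hence the strip contains exactly one zero per period, and $a\delta\to\pi$.

Finally, move the contour in $\int(\rho'/\rho)e^{ikz}dz$ to the upper line in (12). The residue at that zero gives

$$|k\hat S(k)|=e^{-k\delta}+O(ae^{-2\pi k/a}),\qquad k>0.$$

For $k\ge a^2$ the error term is uniformly negligible relative to the first term. This proves (9). ∎

The constant $c_\lambda$ arises from balancing the probability of a zero against its effect on high harmonics:

$$\min_{a>0}\Big(I_\lambda a^3+\frac{\pi m}a\Big)=c_\lambda m^{3/4},\qquad\text{attained at }a=(6\pi^2\lambda m)^{1/4}. \tag{13}$$

**Corollary 1.** *As $m\to\infty$, uniformly in $T\ge0$,*

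$$\mathbb E\sup_{t\le T}e^{-m\delta_t}\le(1+T)\exp[-(c_\lambda-o(1))m^{3/4}].$$

*Proof.* Split according to the interval $(j-1,j]$ containing $\sup_{t\le T}\pi/\delta_t$. Theorem 1(a) bounds the expectation by $C(1+T)\sum_{j\ge4}e^{-I(j-1)^3-\pi m/j}$. Apply (13) and let $I\uparrow I_\lambda$. ∎

## IV. The accuracy of exponential-family filters

### A. A lower bound for all exponential families

**Theorem 2.** *Fix $\lambda>0$ and $t_0>0$ in model (1) with uniform prior. For every $t\ge t_0$ and every exponential family $\mathcal Q$ with $m$ statistics,*

$$\mathbb E\inf_{q\in\mathcal Q}H^2(p_t,q)\ge\exp[-(c_\lambda+o(1))m^{3/4}],$$

*where $o(1)\to0$ as $m\to\infty$, uniformly in $t$ and $\mathcal Q$.*

*Proof.* Take $a$ as in (13), and let $p=p_t$ be a posterior satisfying (9). Put $n=4m$ and $p^l=p(\cdot-2\pi l/n)$ for $0\le l<n$. We show that $\mathcal Q$ cannot approximate all these rotations well.

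Let $k_*=a^2+m/2+3$. There are at least $m+3$ integers with $a^2\le|k|\le k_*$. For large $m$ they are distinct modulo $n$, and $|k+jn|\ge3m|j|$ for $j\neq0$. By (9), each of them satisfies

$$|\hat S(k)|-\sum_{j\ne0}|\hat S(k+jn)|\ge\xi:=\frac1{4m}\,e^{-(1+\epsilon)\pi k_*/a}. \tag{14}$$

Fix $x$ and put $x_j=x+2\pi j/n$. The matrix $M_{jl}=\log p^l(x_j)$ is circulant. For $k\not\equiv0\pmod n$, it has the singular value

$$n\Big|\sum_{j\in\mathbb Z}\hat S(k+jn)e^{ijnx}\Big|.$$

By (14), at least $m+3$ of its singular values are at least $n\xi$.

Choose any $q^0,\dots,q^{n-1}\in\mathcal Q$. If all $q^l(x_j)$ are positive, the matrix $M'_{jl}=\log q^l(x_j)$ has rank at most $m+2$. Then $M-M'$ has operator norm at least $n\xi$, so one of its entries has modulus at least $\xi$. Consequently

$$\sum_{j,l}\Big(\sqrt{p^l(x_j)}-\sqrt{q^l(x_j)}\Big)^2\ge(1-e^{-\xi/2})^2\min p\ge\frac{\xi^2}{16}\min p .$$

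This also holds if some $q^l(x_j)$ vanishes. Integrating over $x\in[0,2\pi/n)$ yields

$$\frac1n\sum_l\inf_{q\in\mathcal Q}H^2(p^l,q)\ge\frac{\xi^2\min p}{4n^2}.$$

By rotation invariance, the left side has the same expectation as $\inf_qH^2(p_t,q)$. On the event (9), $\min p\ge e^{-O(a)}$. Theorem 1(b) therefore bounds this expectation below by

$$\exp\big[-Ia^3-(1+\epsilon)\pi m/a-O(m^{1/4})\big].$$

Let $I\downarrow I_\lambda$ and $\epsilon\downarrow0$, and use (13). ∎

*Remark 1.* The infimum is inside the expectation, so the parameters may be chosen with full knowledge of the posterior. The family may depend on $t$ and $\lambda$. In the original coordinates it may also depend on the entire increment record $U$, since we can condition on $U$.

### B. The projection filter attains the bound

**Theorem 3.** *Fix $\lambda>0$ in model (1) with uniform prior, and let $m=2K$. For every $T\ge0$, the filter (3) satisfies*

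$$\mathbb EH^2(p_T,q_T)\le(1+T)^5\exp[-(c_\lambda-o(1))m^{3/4}],$$

*where $o(1)\to0$ as $K\to\infty$, uniformly in $T$.*

*Proof.* We track the relative entropy between the two filters, as in [18]. Put $g=\log(p/q)$, $D=p(g)$ and $u=\|g\|$. Equations (2) and (3) give

$$dg=\big[N(S)-\Pi_qN(P)-\tfrac\lambda2|p(h)-q(h)|^2\big]dt-(p(h)-q(h))\cdot(dY-\lambda p(h)\,dt).$$

The last term is a martingale increment that is constant in $x$, so its covariation with $p$ integrates to zero. The drift of $p$ is $\frac12p''$, and $P''\in\mathcal T_K$. Integration by parts shows that the drift of $D$ is

$$-\tfrac12p(g'^2)-\tfrac\lambda2|p(h)-q(h)|^2+\tfrac12\big\langle(1-\Pi_q)e^g,\ (1-\Pi_q)P'^2\big\rangle_{L^2(q)}. \tag{15}$$

Let $\Pi_0$ denote Fourier truncation at degree $K$, and set

$$\varepsilon_t=\sum_{|k|>K}|k\hat S_t(k)|+\|(1-\Pi_0)S_t'^2\|,\qquad\varepsilon_*=\min\Big(1,\sup_{t\le T}\varepsilon_t\Big).$$

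Consider a time at which $u\le1$, $\varepsilon\le1$ and $A_t\le\sqrt K$. By (4), $\|S'\|\le C\sqrt K$ and $\min p\ge e^{-C\sqrt K}$. Since $(1-\Pi_0)g=(1-\Pi_0)S$, Bernstein's inequality gives $\|g'\|\le2K(u+\varepsilon)$. Using $P'=S'-g'$, we obtain

$$\|e^g-1-\Pi_0g\|\le u^2+\varepsilon,\qquad\|P'^2-\Pi_0(S'^2)\|\le CK^2(u+\varepsilon).$$

The operator $1-\Pi_q$ annihilates $\mathcal T_K$ and is a contraction in $L^2(q)$. Hence (15) is at most $CK^2(u^2+\varepsilon)(u+\varepsilon)$. We also have

$$u\le C\sqrt K\,\|g\|_{L^2}+\varepsilon,\qquad D\ge H^2(p,q)\ge\tfrac1{16}(\min p)\|g\|_{L^2}^2 .$$

For a suitable $M=e^{C\sqrt K}$, it follows that whenever $u\le\vartheta\le1$,

$$u^2\le MD+2\varepsilon^2,\qquad\text{drift of }D\le M(\vartheta u^2+\varepsilon^2/\vartheta). \tag{16}$$

Choose $\vartheta=M^{-2}(1+T)^{-1}$. Let $T'$ be the first time at which $t=T$, $u_t=\vartheta$, $\varepsilon_t=1$ or $A_t=\sqrt K$. These processes are continuous and adapted, and they start at zero. Before $T'$, the martingale part of $D$ has bounded coefficients, and (16) bounds its drift by

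$$D/(1+T)+3M^3(1+T)\varepsilon_t^2.$$

Gronwall's inequality and (16) now give

$$\mathbb ED_{T'}\le9M^3(1+T)^2\,\mathbb E\varepsilon_*^2,\qquad\mathbb Eu_{T'}^2\le11M^4(1+T)^2\,\mathbb E\varepsilon_*^2 .$$

Let $\mathcal B=\{\sup_{t\le T}A_t\ge\sqrt K\}$. We always have $H^2\le2$, and $H^2\le u^2$ when $u\le1$. Considering the four ways to stop shows that

$$H^2(p_T,q_T)\le2u_{T'}^2/\vartheta^2+2\varepsilon_*^2+2\cdot\mathbf 1_{\mathcal B}.$$

Therefore

$$\mathbb EH^2(p_T,q_T)\le24M^8(1+T)^4\,\mathbb E\varepsilon_*^2+2\,\mathbb P(\mathcal B). \tag{17}$$

Gaussian tails give $\mathbb P(\mathcal B)\le C(1+T)e^{-cK}$, with constants depending only on $\lambda$. Outside $\mathcal B$, (5) gives $|\hat S_t(k)|\le CKe^{-|k|\delta_t}$. If $\delta_t\ge1/K$, convolution bounds the $k$th coefficient of $S_t'^2$ by $CK^2|k|^3e^{-|k|\delta_t}$ for $|k|>K$. Summation yields

$$\min(1,\varepsilon_t)\le CK^6e^{-K\delta_t},$$

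which is trivially true when $\delta_t<1/K$. Thus

$$\mathbb E\varepsilon_*^2\le\mathbb P(\mathcal B)+CK^{12}\,\mathbb E\sup_{t\le T}e^{-m\delta_t}.$$

Insert Corollary 1 into (17), and note that $\log M=o(m^{3/4})$. ∎

Combining the two theorems gives the exact exponent.

**Corollary 2.** *In the same model, fix $\lambda>0$ and $t>0$. The order-$K$ projection filter satisfies*

$$\lim_{K\to\infty}\frac{\log\mathbb EH^2(p_t,q_t)}{(2K)^{3/4}}=-\frac43\Big(\frac{\pi^2}{6\lambda}\Big)^{1/4}.$$

*The least number of statistics with which any exponential family achieves mean squared Hellinger error $\epsilon$ is asymptotic to $\big(c_\lambda^{-1}\log(1/\epsilon)\big)^{4/3}$ as $\epsilon\to0$.*

The displayed limit also holds along times $t_K\ge t_0>0$ with $\log t_K=o(K^{3/4})$.

### C. Reading out moments

Theorem 2 limits the density $q_t$. Its low-order moments can be much more accurate. Define

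$$r_t(x)=\frac1{2\pi}\sum_{|k|\le K/2}q_t(e^{ik\cdot})\,e^{-ikx},\qquad\bar q_t=\frac{\max(r_t,0)}{\int\max(r_t,0)}.$$

This readout uses the same $2K$ state variables and leaves their dynamics unchanged. The proof below uses the classical Fourier hierarchy [9]. It quantifies how much of the exact moment matching in [5] survives in the presence of observations.

**Theorem 4.** *In model (1) with uniform prior, the estimated mean heading vector satisfies*

$$\mathbb E|q_t(h)-p_t(h)|\le4e^{\lambda t/2}\,\frac{(\lambda/2)^{K/2}}{K!}$$

*for all $K\ge1$ and $t\ge0$. For fixed $\lambda$ and $t$, as $m=2K\to\infty$,*

$$\mathbb EH^2(p_t,\bar q_t)\le\exp\big[-(\tfrac14-o(1))\,m\log m\big].$$

*Proof.* Let $\alpha_k$ and $\tilde\alpha_k$ be the integrals of $e^{ikx}$ against $e^{S_t-\lambda t/2}/(2\pi)$ and $e^{P_t-\lambda t/2}/(2\pi)$, respectively. Let $\mathbb Q$ be the law under which $Y/\sqrt\lambda$ is a Brownian motion. On the observations up to time $t$, $d\mathbb P/d\mathbb Q=\alpha_0$. With $Z=Y^1+iY^2$, Itô's formula gives

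$$d\alpha_k=-\tfrac{k^2}2\alpha_k\,dt+\tfrac12(\alpha_{k+1}\,d\bar Z+\alpha_{k-1}\,dZ).$$

Since $\Pi_q$ is self-adjoint in $L^2(q)$, the $\tilde\alpha_k$ satisfy the same equation for $|k|\le K$. Moreover $|\alpha_k|\le\alpha_0$ and $\mathbb E_{\mathbb Q}\alpha_0^2\le e^{\lambda t}$, and likewise for $\tilde\alpha$.

It follows that $w_k=\mathbb E_{\mathbb Q}|\alpha_k|^2$ solves

$$\dot w_k=-k^2w_k+\tfrac\lambda2(w_{k+1}+w_{k-1}),\qquad w_k(0)=\mathbf 1_{k=0}.$$

The errors $v_k=\mathbb E_{\mathbb Q}|\tilde\alpha_k-\alpha_k|^2$ solve the same system for $|k|\le K$, with $v_k(0)=0$ and $v_{\pm(K+1)}\le4e^{\lambda t}$.

Put $\Lambda_k=\prod_{j=1}^k(1+2j^2/\lambda)$, with $\Lambda_0=\Lambda_{-1}=1$. Substitution shows that $e^{\lambda t}/\Lambda_{|k|}$ and $e^{\lambda t}\Lambda_{|k|-1}$ are supersolutions. The couplings are nonnegative and bounded, so comparison gives

$$w_k\le e^{\lambda t}/\Lambda_{|k|},\qquad v_k\le4e^{\lambda t}\Lambda_{|k|-1}/\Lambda_K\quad(|k|\le K).$$

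Changing measure, and using $|\tilde\alpha_k/\tilde\alpha_0|\le1$, we find

$$\mathbb E|q_t(e^{ik\cdot})-p_t(e^{ik\cdot})|\le\sqrt{v_k}+\sqrt{v_0},\qquad\mathbb E|p_t(e^{ik\cdot})|\le\sqrt{w_k}.$$

Since $\Lambda_k\ge(2/\lambda)^k(k!)^2$, the case $k=1$ proves the first claim.

For the second, let $J=\lfloor K/2\rfloor$, so that $\Lambda_K\ge\Lambda_J^2$. Summing the first moment bound over $|k|\le J$ and the second over $|k|>J$ gives

$$\mathbb E\|r_t-p_t\|_{L^1}\le C_\lambda(J+1)e^{\lambda t/2}(\lambda/2)^{J/2}/J!.$$

Finally, $H^2(p_t,\bar q_t)\le\|\bar q_t-p_t\|_{L^1}\le2\|r_t-p_t\|_{L^1}$. Stirling's formula completes the proof. ∎

## V. Conclusion

For a Brownian heading with uniform prior, the higher-order filters of [1] have the best error exponent available to exponential families at a fixed time. Neither other sufficient statistics nor a better rule for updating them can improve $c_\lambda m^{3/4}$. Reading the same filter through its moments improves the exponent to order at least $m\log m$. Thus the choice between natural and expectation parameters, often discussed in terms of ease of neural computation [19], also affects the attainable accuracy when it determines how the density is decoded.

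These results have limits. They are asymptotic in $m$ at fixed $\lambda$, so they do not show that the two-dimensional circular Kalman filter is optimal. The lower bound concerns the mean error of the whole density and is driven by rare observation records. It does not constrain the heading estimate, as Theorem 4 shows. Finally, the lower bound is uniform over $t\ge t_0$, but our upper bounds grow with time and do not cover the steady state.

## Appendix

### A. The Feynman–Kac representation

For a continuous path $e$ with $e(0)=0$, integrals against $e$ are defined by parts:

$$J=\int_0^\tau F(s,\gamma_s)\cdot de:=F(\tau,\gamma_\tau)\cdot e(\tau)-\int_0^\tau e\cdot\Big(F_s+\frac{F_{xx}}{2a}\Big)ds-\frac1{\sqrt a}\int_0^\tau e\cdot F_x\,d\beta .$$

Suppose that $F,F_s,F_x,F_{xx}$ are bounded, possibly complex, and that $a\ge1$. Apply the exponential martingale bound to the four signed sums of the real and imaginary parts of the last integral. For $r\ge0$ this gives

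$$\mathsf Ee^{ra|J|}\le4\exp\big[Ca(r\|e\|+r^2\|e\|^2)\big], \tag{18}$$

where $C$ depends only on $\tau$ and the bounds on $F$.

Formula (6) is classical for smooth observation paths. It extends to continuous paths by uniform approximation, as in the robust representation of the filter [14, Ch. 5].

Put $\chi_s=1-s/\tau$. For real $\zeta$, the Cameron–Martin formula gives

$$R\Big(x+\frac\zeta a\Big)=\mathsf E\exp\Big[a\sigma(\gamma_\tau)+\frac{\zeta(\gamma_\tau-x)}\tau-\frac{\zeta^2}{2a\tau}+a\int_0^\tau h\Big(\gamma_s+\frac{\zeta\chi_s}a\Big)\cdot dy\Big]. \tag{19}$$

By (18), the integrand has moments of all orders, bounded locally uniformly in $\zeta\in\mathbb C$. The right side is therefore entire, and it defines the extension of $R$.

### B. Proof of Lemma 1

The bound (4) is a Kruzhkov-type maximum principle, as used in [20]. Put $g_s=h\cdot(Y_s-Y_{t-\ell})$, and let $A$ be the diameter in (4). The function $\omega=(S-g)''$ satisfies

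$$\partial_s\omega=\tfrac12(\omega''+g)+S'(\omega'-g')+(\omega-g)^2 .$$

Let $z=-\min\omega\ge0$. Since $S''\ge-(z+A)$, periodicity gives $\|S'\|\le2\pi(z+A)$. If $z\ge20(1+A)$, then at a minimum of $\omega$,

$$\partial_s\omega\ge(z-A)^2-2\pi A(z+A)-A/2\ge z^2/2 .$$

Thus $\dot z\le-z^2/2$ almost everywhere above this threshold. Hence $z(t)\le\max\{20(1+A),2/\ell\}$, which proves (4).

For (5), take $a=\tau=1$ and $|\eta|\le1$. Equations (18) and (19), and Jensen's inequality in (6), give respectively

$$\log|\rho_t(x+i\eta)|\le\max S_{t-1}+C(1+A_t^2),\qquad S_t(x)\ge\min S_{t-1}-CA_t .$$

By (4), $\max S_{t-1}-\min S_{t-1}\le C(1+A_t)$. For a suitable absolute $C'$, the function

$$x\mapsto\hat S_t(0)+C'(1+A_t^2)-\log|\rho_t(x+i\eta)|$$

is therefore nonnegative. If $|\eta|<\delta_t$, then $S_t$ extends analytically to this height. The displayed function then has mean $C'(1+A_t^2)$ and Fourier coefficients $-\hat S_t(k)\cosh(k\eta)$ for $k\ne0$. The coefficients of a nonnegative function are bounded by its mean. Letting $\eta\uparrow\delta_t$ proves (5). ∎

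### C. Proof of Proposition 1

Write $a=a_n$. Call random variables $J_n$ *negligible* if $\mathsf Ee^{ra|J_n|}=e^{o(a)}$ for every $r>0$.

Let $\mu_n$ be the law of $\gamma=x_n+a^{-1/2}\beta$, tilted by the integrand of (6) and normalized. Its density is proportional to $e^{a\Phi+aJ_n}$, where

$$\Phi(\gamma)=\sigma(\gamma_\tau)+\int h(\gamma)\cdot\dot y\,ds$$

is bounded and continuous, and $J_n$ is negligible by (18). For $b>1$ and a closed set $\mathcal C$ of paths, Hölder's inequality gives

$$\mathsf E[\mathbf 1_{\mathcal C}e^{a\Phi+aJ_n}]\le(\mathsf E[\mathbf 1_{\mathcal C}e^{ab\Phi}])^{1/b}e^{o(a)},\qquad\mathsf Ee^{a\Phi+aJ_n}\ge(\mathsf Ee^{a\Phi/b})^be^{-o(a)}.$$

Apply Schilder's theorem and Varadhan's lemma [17], and let $b\downarrow1$. This yields

$$\limsup a^{-1}\log\mu_n(\mathcal C)\le\sup_{\mathcal C}\mathcal A-\max\mathcal A,$$

where paths on the right start at $x$. Every neighborhood of the compact set of maximizers thus has $\mu_n$-probability tending to one. A subsequence of $\mu_n$ converges weakly to a probability measure $\mu$ on that set. The same estimates bound the $L^2$ norm of the density of $\mu_n$ by $e^{C_0a}$, for some $C_0$ and all large $n$.

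Define the continuous functional

$$V(\gamma)=\frac{\gamma_\tau-\gamma_0}\tau+\int_0^\tau\chi\,h'(\gamma)\cdot\dot y\,ds .$$

By (19), the ratio in the proposition equals $\int e^{\zeta V+J_n'}d\mu_n$, where

$$J_n'=O(1/a)+\int_0^\tau a\big[h(\gamma+\zeta\chi/a)-h(\gamma)\big]\cdot d(y_n-y).$$

By (18), $J_n'$ is negligible, uniformly for bounded $\zeta$. Jensen's and the Cauchy–Schwarz inequalities give, for every $r>0$,

$$\int e^{2|J_n'|}d\mu_n\le\Big(\int e^{ra|J_n'|}d\mu_n\Big)^{2/(ra)}\le e^{2C_0/r+o(1)} .$$

Since $r$ is arbitrary, $\int|e^{J_n'}-1|^2d\mu_n\to0$. We also have $\mathsf Ee^{2a|V|}\le e^{Ca}$, so the same argument bounds $\int e^{c|V|}d\mu_n$ for every fixed $c$.

The ratios are therefore locally bounded and converge to $\int e^{\zeta V}d\mu$. Vitali's theorem makes the convergence locally uniform. Finally, (7) and integration by parts give $V(\gamma)=\dot\gamma(0)$ for every maximizer. Take $\nu$ to be the law of $V$ under $\mu$. ∎

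### D. Global existence of the projection filter

After subtracting $h\cdot Y_t$, equation (3) is an ordinary differential equation with locally Lipschitz coefficients. Before any explosion, $\mathcal H=\int q\log(2\pi q)\ge0$ satisfies

$$d\mathcal H=\big[-\tfrac12q(P'^2)+\tfrac\lambda2(1-|q(h)|^2)\big]dt+\operatorname{cov}_q(P,h)\cdot(dY-\lambda q(h)\,dt).$$

Set $q(h)=0$ after explosion. Since $|q(h)|\le1$, Girsanov's theorem gives an equivalent measure on $[0,T]$ under which $Y-\lambda\int q(h)\,dt$ is a martingale. Under this measure, $\mathcal H+\lambda(T-t)/2$ is a nonnegative local supermartingale up to explosion. It is therefore almost surely bounded.

If the nonconstant coefficients of $P$ were unbounded, a sequence of the densities $q_t$ would concentrate on the finitely many maximizers of a nonconstant trigonometric polynomial. Lower semicontinuity of relative entropy would then force $\mathcal H\to\infty$ along that sequence. These coefficients thus stay bounded. The constant coefficient does not enter the right side of (3), so there is no explosion. ∎
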